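# How Long Interleaved Noise and a Secret Initialization Certify Quantum Machine Unlearning

Claude

*Autonomous unpublished manuscript*

## Abstract

Native noise can bring a trained quantum neural network (QNN) geometrically closer to its retrained reference, but proximity is not an unlearning certificate. We determine when a qubit noise channel yields a certificate that holds uniformly over circuit width, depth and parameter count. We consider layered QNNs with product inputs, independent $R_zR_y$ rotations and arbitrary fixed unitaries. They are trained on squared loss by small-step, exact-expectation gradient descent from a secret Gaussian initialization. For any fixed training time, every non-unitary interleaved channel certifies the deletion of a sufficiently small fraction of the data, with no unlearning update. Readout noise gives no uniform certificate unless it erases the output. Without regularization, we find the order of the longest training time certified for a deletion fraction $1/n$. It is $\Theta(q\log n)$ under depolarization or amplitude damping of strength $q\le1/2$, and $\Theta(\sqrt{\log n})$ under partial phase damping or bit flip. Explicit two-layer circuits show that these rates cannot be improved.

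## 1 Introduction

Machine unlearning asks for a model that is statistically indistinguishable from one retrained without the deleted data. If training already has this property, a deletion request needs no computation (Sekhari et al., 2021). Quantum hardware perturbs every circuit evaluation, so it is natural to hope that its noise provides the property for free.

Anonymous (2027) studied this question through the 2-Wasserstein distance between trained and retrained QNNs. Their channel-specific bounds require readout noise and contractive updates, and they leave interleaved channels and more general dynamics open. They also show by example that a vanishing Wasserstein distance need not certify anything.

Two obstacles stand in the way of a certificate. First, with exact expectations a channel adds no randomness to training. It only changes the loss landscape, so all randomness must come from the initialization. Second, under interleaved phase damping or bit flip, the gradient norm of a circuit with $p$ parameters can still be of order $\sqrt p$. Bounds based on global Lipschitz constants therefore deteriorate with circuit size. We ask: *Which channels certify unlearning for circuits of every size, and for how long can training run?*

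We answer this for the circuits and training procedure of Section 3.1, which include the interleaved 4-qubit model of Anonymous (2027).

- **Size-independent certification.** Every non-unitary interleaved channel gives a certificate, for any quadratic regularization strength and without convexity or contraction.
- **Channel-specific horizons.** Without regularization, the certified training time has order $\log n$ for depolarization and amplitude damping. It has order $\sqrt{\log n}$ for partial phase damping and bit flip.
- **Matching examples.** Two-layer circuits attain both rates. They also rule out any size-independent certificate for a readout channel that does not erase the output.

## 2 Related Works & Preliminaries

**Quantum Machine Unlearning and Privacy.** The closest work is Anonymous (2027), whose noise placements, retraining reference and deletion sensitivity we adopt. Yang et al. (2025) prove stability bounds under depolarizing noise, which concern generalization rather than indistinguishability. Ngo et al. (2026) combine shot noise, treated as Gaussian, with injected noise; their sensitivity grows as $\sqrt p$. Sedrakyan et al. (2026) argue that native noise is not a practical substitute for calibrated noise. Our certificates use neither shot noise nor injected noise.

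**Privacy of Deterministic Training.** Hyland & Tople (2019) studied empirically whether the random seed of SGD provides privacy. Watkins & Arora (2026) use a change of variables to certify deterministic gradient descent on randomly perturbed, strongly convex generalized linear models. Dimension-free control of transformed Gaussian measures through Hilbert–Schmidt norms goes back to Ramer (1974) and Cruzeiro (1983). Lemma 4 is an elementary form of that idea.

**Noisy Quantum Metrology.** Lemmas 1 and 2 adapt the channel-extension method (Fujiwara & Imai, 2008; Demkowicz-Dobrzański & Maccone, 2014). It bounds phase sensitivity when the products $K_i^\dagger K_j$ of the Kraus operators span all matrices. Zhou (2024) proves this spanning property for every qubit channel that strictly contracts the trace distance. Phase damping and bit flip lack it. Our main new estimate, Lemma 3, covers all non-unitary qubit channels. The examples use two known facts about GHZ probes: generic noise limits their useful size (Huelga et al., 1997), while noise transverse to the signal is less harmful (Chaves et al., 2013).

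## 3 Unlearning Certification under Quantum Noise

Section 3.1 defines the model and the certified horizon. Section 3.2 states the certificates, and Section 3.3 specializes them to individual channels. Section 3.4 gives the matching examples.

### 3.1 Noisy Retraining and the Certified Horizon

A QNN encodes its input $x$ as a product state on any number of qubits and applies any number of layers. In each layer, some qubits undergo a trainable rotation $U(a,b)=R_z(b)R_y(a)$. We call each such rotation a *site*, and different sites have different parameters. The layer ends with an arbitrary parameter-free unitary on all qubits.

Under *interleaved* placement, a qubit channel $\mathcal N$ acts on every qubit after every layer. Under *readout* placement, it acts only before the measurement. The output $f_\theta(x)$, for $\theta\in\mathbb R^p$, is the expectation of Pauli $Z$ on one qubit.

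Fix a dataset $D$ with labels in $[-1,1]$ and a nonempty deletion set $F\subsetneq D$. Put $R=D\setminus F$ and $\alpha=|F|/|D|$. Let $\ell_D$ be the average of $(f_\theta(x)-y)^2/2$ over $D$, and define $\ell_R,\ell_F$ likewise. Training on $D$ is

$$\theta_0\sim N(0,\sigma^2I),\qquad \theta_{k+1}=\theta_k-\eta\big(\nabla\ell_D(\theta_k)+\lambda\theta_k\big),$$

with $\sigma>0$ and $\lambda\ge0$. Only $\theta_K$ is released. Let $P_D$ be its law, and let $P_R$ be the law obtained by training on $R$ under the same noise. The deletion sensitivity of the unchanged model is

$$\mathcal S_\epsilon=\sup_{A}\max\{P_D(A)-e^\epsilon P_R(A),\ P_R(A)-e^\epsilon P_D(A)\}\le \mathrm{TV}(P_D,P_R).$$

**Definition 1** (Certified horizon)**.** *Fix a channel, its placement, $\sigma$, $\lambda$, $\epsilon\ge0$ and $\delta\in(0,1)$. For an integer $n\ge2$, let $T^*(n)$ be the supremum of all $T$ with the following property. There is $\eta_0>0$ such that $\mathcal S_\epsilon\le\delta$ for every QNN, every $(D,F)$ with $\alpha\le1/n$, and all $\eta\le\eta_0$ and $K$ with $\eta K\le T$.*

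### 3.2 Size-Independent Certificates

Let $W:\mathbb C^2\to\mathbb C^2\otimes\mathcal H_{\rm env}$ be a Stinespring isometry of $\mathcal N$, and let $\mathcal N^*$ be the adjoint channel. Define

$$M=2I-\mathcal N^*(X)^2-\mathcal N^*(Z)^2,\qquad \Delta=\min\{1,\lambda_{\min}(M)\}.$$

Let $g\in[1/2,\infty]$ be the least number such that, for every traceless Hermitian $H$ of norm $1/2$, some Hermitian $h$ on $\mathcal H_{\rm env}$ satisfies

$$W^\dagger(H-h)W=0,\qquad \|(H-h)W\|\le g. \tag{1}$$

Appendix A.1 shows that $\Delta>0$ for every non-unitary channel, and that $g<\infty$ when the Kraus products span all matrices. For depolarization or amplitude damping of strength $q$, it gives $\Delta\ge q$ and $g^2\le3/q$.

**Theorem 1** (Certification by interleaved noise)**.** *Let $\mathcal N$ be a non-unitary interleaved channel, $T>0$, $\eta K\le T$ and $\delta_0\in(0,1)$. The following hold for every QNN and every $(D,F)$ of Section 3.1.*

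*(a) For any $\lambda\ge0$ there are $\eta_0,C>0$, depending only on $(\mathcal N,\sigma,\lambda,T,\delta_0)$, such that $\eta\le\eta_0$ implies $\mathrm{TV}(P_D,P_R)\le\delta_0+C\alpha$.*

*(b) Let $\lambda=0$ and $L=1+T+\ln(1/\delta_0)$. There is $C=C(\mathcal N,\sigma)$ such that $\eta\le1/(CL)$ implies*

$$\mathrm{TV}(P_D,P_R)\le\delta_0+\alpha\,e^{CL(1+T)}.$$

*(c) Let $\lambda=0$ and $g<\infty$. Put $\Lambda=C_\sigma(g^2+1/\Delta)$, for a suitable $C_\sigma$ depending only on $\sigma$. If $\eta\le1/\Lambda$, then*

$$\mathrm{TV}(P_D,P_R)\le\alpha\,e^{\Lambda(1+T)},\qquad \mathcal S_\epsilon\le\frac{\alpha^2e^{2\Lambda(1+T)}}{1-e^{-\epsilon}}\quad(\epsilon>0).$$

The proof is in Appendix B. Its main step shows that, at distance $r$ from a typical initialization, the curvature of the loss is $O(1+r^2)$ for circuits of any size. Unregularized descent on a bounded loss travels a distance $O(\sqrt T)$. It therefore meets curvature $O(T)$, and it amplifies a deletion by at most $e^{O(T^2)}$. When $g<\infty$, the curvature is bounded everywhere and the amplification is $e^{O(T)}$.

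Theorem 1 is consistent with Proposition 1 of Anonymous (2027). That example has a compactly supported initialization and $\eta\lambda=1$.

### 3.3 Channel-Specific Horizons

If $\mathcal N^*(Z)$ is a multiple of $I$, every QNN has constant output. We exclude this case from now on.

**Corollary 1** (Certified horizons)**.** *For every $\lambda\ge0$, a non-unitary interleaved channel has $T^*(n)\to\infty$. A unitary channel, or any channel under readout placement, has $T^*(n)=0$ for all $n$. For $\lambda=0$, Table 1 holds for all sufficiently large $n$. The constants in its first row do not depend on $q$.*

Table 1: Certified horizons under interleaved noise, without regularization.

| Channel | $T^*(n)$ |
|---|---|
| Depolarization or amplitude damping, strength $q\in(0,1/2]$ | $\Theta(q\log n)$ |
| Any channel whose Kraus products span all matrices | $\Theta(\log n)$ |
| Phase damping with strength in $(0,1)$, or bit flip with probability in $(0,1/2)$ | $\Theta(\sqrt{\log n})$ |
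| Any non-unitary channel | $\Omega(\sqrt{\log n})$ and $O(\log n)$ |

This grouping differs from that of the readout bounds in Anonymous (2027). There, bit flip is equivalent to depolarization, and phase damping is equivalent to no noise. Both equivalences fail for certification under interleaved placement.

### 3.4 Circuits That Reach the Horizon

**Proposition 1** (A single collective phase)**.** *Suppose that, under the given noise, some QNN and input have $f_\theta=c+s\sin(a_1+\dots+a_k)$ with $s>0$. If $\lambda=0$, then for all $n\ge2$,*

$$T^*(n)\le\frac{\tau_0+2\ln n}{ks^2},$$

*where $\tau_0$ depends only on $(\sigma,\epsilon,\delta)$. The bound also holds for $\lambda>0$ if $k$ is large in terms of $(s,n,\lambda,\sigma,\epsilon,\delta)$.*

Readout noise permits arbitrarily large $k$ at fixed $s$. Depolarization and amplitude damping permit $ks^2$ of order $1/q$.

**Proposition 2** (A self-calibrating circuit)**.** *Let $\lambda=0$. Under interleaved phase damping with strength in $(0,1)$, or bit flip with probability in $(0,1/2)$, we have $T^*(n)=O(\sqrt{\log n})$.*

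A $k$-qubit GHZ probe survives these channels only near special angles, which a random initialization misses. In our construction, half of the data steer the parameters to those angles in time $O(k)$. The other half then expose the deletion in time $O((\log n)/k)$. Taking $k\approx\sqrt{\log n}$ matches Theorem 1(b). Appendix C proves both propositions and Corollary 1.

## 4 Conclusion

In the model studied here, interleaved noise and a secret Gaussian initialization upgrade geometric stability to a certificate that does not depend on circuit size. Any non-unitary channel suffices, whereas readout placement does not. Without regularization, the certified training time is determined up to constants for the four standard channels.

**Limitations.** Our constants are large and give no useful numerical certificate at the experimental scale of Anonymous (2027). The initialization and the intermediate iterates must remain secret. The horizon is a worst case over circuits with arbitrary fixed unitaries between noise layers, so a particular ansatz may be certified for longer. We do not treat shared parameters, minibatches or finite shots, and we do not determine the growth rate of $T^*(n)$ for $\lambda>0$.

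## References

Anonymous. How noisy training reduces model discrepancy in quantum machine unlearning. Submitted to ICLR, 2027.

R. Chaves, J. B. Brask, M. Markiewicz, J. Kołodyński, and A. Acín. Noisy metrology beyond the standard quantum limit. *Phys. Rev. Lett.* 111:120401, 2013.

A. B. Cruzeiro. Équations différentielles sur l'espace de Wiener et formules de Cameron–Martin non-linéaires. *J. Funct. Anal.* 54, 1983.

R. Demkowicz-Dobrzański and L. Maccone. Using entanglement against noise in quantum metrology. *Phys. Rev. Lett.* 113:250801, 2014.

A. Fujiwara and H. Imai. A fibre bundle over manifolds of quantum channels and its application to quantum statistics. *J. Phys. A* 41:255304, 2008.

S. F. Huelga et al. Improvement of frequency standards with quantum entanglement. *Phys. Rev. Lett.* 79:3865, 1997.

S. L. Hyland and S. Tople. An empirical study on the intrinsic privacy of SGD. arXiv:1912.02919, 2019.

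H. M. Ngo et al. Q-ShiftDP: A differentially private parameter-shift rule for quantum machine learning. arXiv:2602.02962, 2026.

R. Ramer. On nonlinear transformations of Gaussian measures. *J. Funct. Anal.* 15, 1974.

T. Sedrakyan, F. Grosshans, and E. Kashefi. Private training in quantum machine learning. arXiv:2606.29293, 2026.

A. Sekhari, J. Acharya, G. Kamath, and A. T. Suresh. Remember what you want to forget: Algorithms for machine unlearning. *NeurIPS*, 2021.

A. Watkins and R. Arora. Differential privacy of gradient descent on perturbed objectives. arXiv:2610.02716, 2026.

J. Yang, W. Xie, and X. Xu. Stability and generalization of quantum neural networks. arXiv:2501.12737, 2025.

S. Zhou. Limits of noisy quantum metrology with restricted quantum controls. arXiv:2402.18765, 2024.

## A Derivative Bounds under Interleaved Noise

Fix an input and write $f(\theta)=f_\theta(x)$. This is a trigonometric polynomial of degree at most one in each angle, with $|f|\le1$ on $\mathbb R^p$. By the parameter-shift rule, every partial derivative of such a function, of any order, is also bounded by 1. For a tensor, $\|\cdot\|_{\rm HS}$ denotes the Euclidean norm of its entries.

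### A.1 Channel Constants

**Positivity of $\Delta$.** Put $\Pi=I-WW^\dagger$. Then $M=\sum_{P\in\{X,Z\}}W^\dagger P\Pi PW$. Suppose $Mu=0$ for a unit vector $u$. Then $Wu$, $XWu$ and $ZWu$ all lie in the two-dimensional range of $W$. A nonzero combination of $I,X,Z$ thus annihilates $Wu$, which forces $Wu$ to be a product vector $\psi\otimes e$. Since $\psi,X\psi,Z\psi$ span $\mathbb C^2$, the range of $W$ is $\mathbb C^2\otimes e$, and $\mathcal N$ is unitary.

**Finiteness of $g$.** We have $W^\dagger hW=\sum_{ij}h_{ij}K_i^\dagger K_j$. If these products span all matrices, the equation in (1) has a Hermitian solution that is linear in $H$. Hence $g<\infty$.

**Depolarization and amplitude damping.** Both channels have $\mathcal N^*(X)^2\le(1-q)I$, so $\Delta\ge q$. For each Pauli matrix $P$ we solve $W^\dagger hW=\mathcal N^*(P)$.

For depolarization, use $K_0=\sqrt{1-3q/4}\,I$ and $K_P=\sqrt{q/4}\,P$, and take

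$$h=\frac{1-q}{\sqrt{q(1-3q/4)}}\big(|0\rangle\langle P|+|P\rangle\langle0|\big).$$

For amplitude damping, use $K_0=\mathrm{diag}(1,\sqrt{1-q})$ and $K_1=\sqrt q\,|0\rangle\langle1|$. For $P=X,Y$, take $h=\sqrt{(1-q)/q}\,P$ on the environment. For $P=Z$, take $h=I-2(1-q)q^{-1}|1\rangle\langle1|$, which gives $\|(Z-h)W\|^2=4(1-q)/q$.

In every case $\|(P-h)W\|\le2/\sqrt q$. Linearity gives $g^2\le3/q$.

### A.2 Purified Circuits

Combine each site with the noise just before it, to form the channel $\mathcal C_{\theta_i}(\rho)=U(\theta_i)\mathcal N(\rho)U(\theta_i)^\dagger$. In the first layer, use in place of $\mathcal N$ the channel that discards a dummy qubit and prepares the encoded input qubit. That channel has $M\ge I$ and satisfies (1) with $g=1/2$, by taking $h=\langle H\rangle I$. The constants $\Delta$ and $g$ therefore serve for every site.

Order the sites chronologically and purify the circuit. Site $i$ becomes an isometry $U(\theta_i)W_i$, and $f=\langle\Psi|O|\Psi\rangle$ with $\|\Psi\|=\|O\|=1$.

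Suppose each site has finitely many operators $A_{ij}$ of the same shape as $W_i$. For a set $S$ of sites and labels $\mathbf j=(j_i)_{i\in S}$, let $\Psi_{S,\mathbf j}$ be the vector obtained by replacing $W_i$ with $A_{ij_i}$ for all $i\in S$.

**Lemma 1.** *Suppose $W_i^\dagger A_{ij}=0$ and $\sum_j\|A_{ij}\|^2\le \nu$ at every site. Then, for all coefficients $c_{S,\mathbf j}$ and all $r\ge0$,*

$$\Big\|\sum_{|S|=r,\ \mathbf j}c_{S,\mathbf j}\Psi_{S,\mathbf j}\Big\|^2\le \nu^r\sum|c_{S,\mathbf j}|^2,\qquad \sum_{|S|=r,\ \mathbf j}|\langle\Psi|O|\Psi_{S,\mathbf j}\rangle|^2\le \nu^r.$$

*Proof.* We use induction on $r$; the case $r=0$ is clear. Group the terms by the last site of $S$. The groups for sites $i<i'$ are orthogonal, because the isometries after $i'$ cancel and leave a factor $W_{i'}^\dagger A_{i'j}=0$.

Up to an isometry, the group for $i$ equals $\sum_jA_{ij}\xi_j$. Here $\xi_j$ is a sum of the same form, of order $r-1$, for the circuit truncated before $i$. The squared norm of the group is at most $\nu\sum_j\|\xi_j\|^2$. Applying the induction hypothesis and summing over $i$ proves the first inequality. The second follows by duality. ∎

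**Lemma 2.** *If $g<\infty$, then $\|\nabla f\|\le2g$ and $\|\nabla^2f\|_{\rm op}\le16g^2$ everywhere.*

*Proof.* Fix a unit vector $v$ with site components $v_i$. The two generators at a site have orthogonal axes, so $\partial_{v_i}U=-\mathrm iUH_i$ with $\|H_i\|=\|v_i\|/2$. By (1), there is $A_i=-\mathrm i(H_i-h_i)W_i$ with $W_i^\dagger A_i=0$ and $\|A_i\|\le g\|v_i\|$. The terms involving $h_i$ cancel under the partial trace, so

$$\partial_{v_i}\mathcal C(\rho)=U\,\mathrm{Tr}_{\rm env}\big(A_i\rho W_i^\dagger+W_i\rho A_i^\dagger\big)U^\dagger.$$

Let $\Psi'=\sum_i\Psi_{\{i\}}$ and $\Psi''=\sum_{i<i'}\Psi_{\{i,i'\}}$. Lemma 1, applied to the operators $A_i/\|v_i\|$, gives $\|\Psi'\|\le g$ and $\|\Psi''\|\le g^2$. Also $\sum_i\|\Psi_{\{i\}}\|^2\le g^2$. We have $\partial_vf=2\,\mathrm{Re}\langle\Psi|O|\Psi'\rangle$ and

$$\partial_v^2f=\sum_i\partial_{v_i}^2f+4\,\mathrm{Re}\langle\Psi|O|\Psi''\rangle+2\langle\Psi'|O|\Psi'\rangle-2\sum_i\langle\Psi_{\{i\}}|O|\Psi_{\{i\}}\rangle .$$

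Thus $|\partial_vf|\le2g$ and $|\partial_v^2f|\le2+8g^2\le16g^2$. ∎

### A.3 Curvature near a Random Initialization

**Lemma 3.** *Let $\mathcal N$ be non-unitary and $\sigma_0>0$. Put $B=C_{\sigma_0}/\Delta$, for a suitable $C_{\sigma_0}\ge1$. There is a continuous function $V\ge1$ with $\mathbb EV(\theta)\le3$ whenever $\theta\sim N(0,\sigma^2I)$ and $\sigma\ge\sigma_0$. For all $\theta,u\in\mathbb R^p$, it satisfies*

$$\|\nabla^rf(\theta+u)\|_{\rm HS}^2\le V(\theta)\,e^{B(1+\|u\|^2)}\qquad(r=2,3), \tag{2}$$

$$\|\nabla f(\theta+u)\|^2+\|\nabla^2f(\theta+u)\|_{\rm op}\le CB^2\big(1+\ln V(\theta)+\|u\|^2\big), \tag{3}$$

*where $C$ is an absolute constant.*

*Proof.* The linear maps on $2\times2$ matrices with traceless values have a basis of twelve elements,

$$\mathcal E_e(\rho)=\tfrac12\tau\,\mathrm{Tr}(Q\rho),\qquad e=(\tau,Q)\in\{X,Y,Z\}\times\{I,X,Y,Z\}.$$

Let $f_{S,\mathbf e}(\theta)$ be the circuit output when the channel at each site $i\in S$ is replaced by $\mathcal E_{e_i}$. It does not depend on the angles in $S$.

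*Step 1: Representing the basis by averages.* At a given site, and for $P\in\{X,Z\}$, set

$$A_{P,Q}=\Pi PWM^{-1}Q,\qquad \mathcal L_{P,Q}(\rho)=\mathrm{Tr}_{\rm env}(A_{P,Q}\,\rho\,W^\dagger).$$

Then $W^\dagger A_{P,Q}=0$, so $\mathcal L_{P,Q}$ has traceless values. The formula for $M$ in Appendix A.1 gives

$$\|A_{P,Q}\|^2\le1/\Delta,\qquad \sum_{P}\mathrm{Tr}\big(P\mathcal L_{P,Q}(\rho)\big)=\mathrm{Tr}(Q\rho).$$

In the basis $X,Y,Z$, conjugation by $U(a,b)$ has the matrix

$$\mathsf R=\begin{pmatrix}\cos a\cos b&-\sin b&\sin a\cos b\\ \cos a\sin b&\cos b&\sin a\sin b\\ -\sin a&0&\cos a\end{pmatrix}.$$

Its entries are mutually orthogonal under the uniform average over $(a,b)$. For $P\in\{X,Z\}$, put $\omega_{\tau P}=\mathsf R_{\tau P}/\operatorname{avg}(\mathsf R_{\tau P}^2)$. Then $\operatorname{avg}\omega_{\tau P}^2\le4$, and $\operatorname{avg}(\omega_{\tau P}U\xi U^\dagger)=\frac12\tau\mathrm{Tr}(P\xi)$ for every traceless $\xi$. Hence

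$$\mathcal E_{(\tau,Q)}(\rho)=\sum_{P\in\{X,Z\}}\operatorname{avg}\big(\omega_{\tau P}\,U\mathcal L_{P,Q}(\rho)U^\dagger\big). \tag{4}$$

*Step 2: Definition of $V$.* Apply (4) at every site of $S$. By Cauchy–Schwarz,

$$\sum_{\mathbf e}|f_{S,\mathbf e}|^2\le24^{|S|}\operatorname{avg}_{\theta_S}\sum_{\mathbf P,\mathbf Q}|\langle\Psi|O|\Psi_{S,(\mathbf P,\mathbf Q)}\rangle|^2.$$

For $\sigma\ge\sigma_0$, the two angles of a site, taken modulo $2\pi$, have density at least some $c_0(\sigma_0)\in(0,1]$ relative to the uniform law. The uniform average is therefore at most $c_0^{-|S|}$ times the Gaussian average over $\theta_S$. Take expectations, sum over $S$, and apply Lemma 1 with $\nu=8/\Delta$:

$$\mathbb E\sum_{|S|=r,\ \mathbf e}|f_{S,\mathbf e}(\theta)|^2\le B_0^r,\qquad B_0=\frac{192}{c_0\Delta}.$$

Define $V(\theta)=1+\sum_{S,\mathbf e}(2B_0)^{-|S|}|f_{S,\mathbf e}(\theta)|^2$. Then $\mathbb EV\le3$.

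*Step 3: Moving the base point.* Allow complex $u$, and write

$$\mathcal C_{\theta_i+u_i}=\mathcal C_{\theta_i}+\sum_ec_{i,e}(u_i)\mathcal E_e.$$

The coefficient $c_{i,e}$ is an increment of $\frac12\mathrm{Tr}(\tau\mathcal C_{\theta_i}(Q))$, all of whose partial derivatives at real points are bounded by 1. Its Taylor series gives $|c_{i,e}|\le e^{\|u_i\|_1}-1$. By multilinearity,

$$f_{S,\mathbf e}(\theta+u)=\sum_{S'\cap S=\emptyset,\ \mathbf e'}f_{S\cup S',(\mathbf e,\mathbf e')}(\theta)\prod_{i\in S'}c_{i,e_i'}(u_i).$$

Apply Cauchy–Schwarz with weights $(4B_0)^{-|S'|}$. A set of size $r$ splits as $S\cup S'$ in $2^r$ ways, so

$$\sum_{S,\mathbf e}(4B_0)^{-|S|}|f_{S,\mathbf e}(\theta+u)|^2\le V(\theta)\prod_i\Big(1+48B_0\big(e^{\|u_i\|_1}-1\big)^2\Big)\le V(\theta)e^{CB_0\|u\|^2}. \tag{5}$$

The last step uses $\ln(1+48B_0(e^y-1)^2)\le CB_0y^2$, which is checked separately for $y\le1$ and $y\ge1$.

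A partial derivative of order at most three that involves exactly the sites $S$ is a combination of the $f_{S,\mathbf e}$, with coefficients bounded by 1. Each $S$ accounts for boundedly many such derivatives. Thus (5) gives (2), once $B$ is a large enough multiple of $B_0$.

*Step 4: Using boundedness on the real axis.* Fix real $u$ and a real unit vector $v$. Put $\phi(z)=f(\theta+u+zv)$ and $\varrho^2=1+\ln V(\theta)+\|u\|^2$. The term $S=\emptyset$ of (5) gives $|\phi(z)|\le e^{2B\varrho^2}$ for $|z|\le\varrho$. On the real axis, $|\phi|\le1$.

In either half-disc of radius $\varrho$, the harmonic measure of the arc, seen from $z$, is

$$\frac2\pi\Big|\arg\frac{\varrho+z}{\varrho-z}\Big|\le\frac{2|z|}{\varrho}.$$

Since $\ln|\phi|$ is subharmonic, $\ln|\phi(z)|\le4B\varrho|z|$ in the disc. Cauchy's estimate on the circle of radius $1/(4B\varrho)$ gives $|\phi'(0)|\le4eB\varrho$ and $|\phi''(0)|\le32eB^2\varrho^2$. This proves (3). ∎

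## B Proof of the Certificates

### B.1 Transferring a Deletion to the Initialization

For $t\in[0,1]$, put $\ell_t=(1-t\alpha)\ell_R+t\alpha\ell_F$, so that $\ell_0=\ell_R$ and $\ell_1=\ell_D$. Let $\Phi_k^t(\theta)$ be the $k$-th iterate of training on $\ell_t$ from $\theta$. Expectations are over $\theta\sim N(0,\sigma^2I)$.

**Lemma 4.** *Let $\chi:\mathbb R^p\to[0,1]$ be 1-Lipschitz. Suppose that, whenever $\chi(\theta)>0$, there are numbers $H_k,Y_k$ such that*

$$\lambda+\|\nabla\ell\|+\|\nabla^2\ell\|_{\rm op}\le H_k,\qquad \|\nabla^2\ell\|_{\rm HS}+\|\nabla^3\ell\|_{\rm HS}\le Y_k$$

*at $\Phi_k^t(\theta)$, for all $k<K$, all $t$ and $\ell\in\{\ell_R,\ell_F\}$. Suppose also that $\eta H_k\le1/2$, that $\eta\sum_kH_k\le \bar H$ for a constant $\bar H$, and that $\eta\sum_kY_k\le \bar Y(\theta)$. Then*

$$\mathrm{TV}(P_D,P_R)\le\mathbb E(1-\chi)+C_\sigma\,\alpha\,e^{8\bar H}\Big(1+\big(\mathbb E[\bar Y^2\mathbf 1_{\chi>0}]\big)^{1/2}\Big).$$

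*If $\chi\equiv1$, the right side also bounds the $L^2$ distance between the square roots of the two densities.*

*Proof.* Work on $\{\chi>0\}$, and let $J_k$ be the Jacobian of $\Phi_k^t$. Every product of consecutive one-step Jacobians has norm at most $e^{\bar H}$, and its inverse has norm at most $e^{2\bar H}$. Differentiating the recursion in $t$ gives $\partial_t\Phi_K^t=J_Kw$, where

$$w=-\alpha\eta\sum_{k<K}J_{k+1}^{-1}\,\nabla(\ell_F-\ell_R)(\Phi_k^t).$$

Differentiating the recursion twice in $\theta$ gives

$$\nabla J_k=-\eta\sum_{j<k}J_kJ_{j+1}^{-1}\,\nabla^3\ell_t(\Phi_j^t)[J_j\,\cdot,J_j\,\cdot].$$

Hence $\|\nabla J_k\|_{\rm HS}\le e^{3\bar H}\bar Y$ and $\|\nabla(J_k^{-1})\|_{\rm HS}\le e^{7\bar H}\bar Y$. It follows that

$$\|w\|\le2\alpha e^{3\bar H},\qquad \|\nabla w\|_{\rm HS}\le2\alpha\big(\bar He^{7\bar H}+e^{3\bar H}\big)\bar Y\le2\alpha e^{8\bar H}\bar Y. \tag{6}$$

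For a Lipschitz vector field $v$, put $\operatorname{div}^*v=\theta\cdot v/\sigma^2-\operatorname{div}v$. Gaussian integration by parts gives $\mathbb E[v\cdot\nabla\phi]=\mathbb E[\phi\operatorname{div}^*v]$ and

$$\mathbb E(\operatorname{div}^*v)^2=\sigma^{-2}\mathbb E\|v\|^2+\mathbb E\,\mathrm{Tr}\big((\nabla v)^2\big)\le\sigma^{-2}\mathbb E\|v\|^2+\mathbb E\|\nabla v\|_{\rm HS}^2. \tag{7}$$

Take $v=\chi w$, extended by zero. For smooth, compactly supported $\phi:\mathbb R^p\to[0,1]$,

$$\frac d{dt}\mathbb E[\chi\,\phi(\Phi_K^t)]=\mathbb E[\chi w\cdot\nabla(\phi\circ\Phi_K^t)]=\mathbb E[\phi(\Phi_K^t)\operatorname{div}^*(\chi w)].$$

Integrate over $t$, and use (6), (7) and $\|\nabla\chi\|\le1$. Removing $\chi$ changes the difference of the endpoint expectations by at most $\mathbb E(1-\chi)$. This proves the first claim.

If $\chi\equiv1$, each step is a global diffeomorphism. The endpoint densities $p_t$ are then smooth and positive, and the last display identifies $(\partial_t\ln p_t)\circ\Phi_K^t$ with $\operatorname{div}^*w$. Thus $\|\partial_t\sqrt{p_t}\|_{L^2}^2=\frac14\mathbb E(\operatorname{div}^*w)^2$. Integrating the norm over $t$ proves the second claim. ∎

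### B.2 Proof of Theorem 1

Let $V_x$ be the function of Lemma 3 for the input $x$. We take $\sigma_0=\sigma$ in parts (b) and (c). Let $\bar V$ be the sum of the averages of $V_x$ over $R$ and over $F$, so that $\mathbb E\bar V\le6$.

For one example, the loss has gradient $(f-y)\nabla f$ and Hessian $\nabla f\nabla f^\top+(f-y)\nabla^2f$. Its third derivative has HS norm at most $2\|\nabla^3f\|_{\rm HS}+3\|\nabla f\|\|\nabla^2f\|_{\rm HS}$. By Lemma 3 and Jensen's inequality, at the point $\theta+u$ the bounds in Lemma 4 hold with

$$H=\lambda+C\big(1+\ln\bar V(\theta)+\|u\|^2\big),\qquad Y=\bar V(\theta)\,e^{C(1+\|u\|^2)}, \tag{8}$$

where $C=C(\mathcal N,\sigma_0)$.

We also need a displacement bound for $\lambda=0$. Suppose $\eta\|\nabla^2\ell_t\|_{\rm op}\le1$ along the first $k\le K$ update segments. Each step then lowers the loss by at least $\eta\|\nabla\ell_t\|^2/2$. Since $0\le\ell_t\le2$,

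$$\|\Phi_k^t(\theta)-\theta\|^2\le T\eta\sum_{j<k}\|\nabla\ell_t(\Phi_j^t)\|^2\le4T. \tag{9}$$

**Part (b).** Let $\mathcal G=\{\bar V\le6/\delta_0\}$ and $\chi=(1-\mathrm{dist}(\cdot,\mathcal G))_+$. Markov's inequality gives $\mathbb E(1-\chi)\le\delta_0$. Within distance $2\sqrt T+2$ of $\mathcal G$, (8) allows $H=C_1L$ and $Y=e^{C_1L}$, with $C_1=C_1(\mathcal N,\sigma)$.

Let $\eta\le1/(2H)$ and $\chi(\theta)>0$. If (9) holds through step $k$, the next step has length at most $1/2$. Its segment therefore stays within distance $2\sqrt T+2$ of $\mathcal G$, and (9) holds at step $k+1$. By induction, the whole trajectory stays in this region. Lemma 4, with $\bar H=C_1LT$ and $\bar Y=Te^{C_1L}$, proves (b).

**Part (c).** Take $\chi\equiv1$. By Lemma 2, we may take $H_k=Cg^2$ everywhere, with $C$ absolute. So (9) holds from every starting point. By (2) and Lemma 2, we may take

$$Y_k=Cg^2\,\bar V(\theta)^{1/2}e^{B(1+4T)/2}.$$

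Since $\mathbb E\bar V\le6$, Lemma 4 bounds both the total variation and $\|\sqrt{p_1}-\sqrt{p_0}\|_{L^2}$ by $\alpha e^{\Lambda(1+T)}$. The bound on $\mathcal S_\epsilon$ follows from the inequality $a^2-e^\epsilon b^2\le(a-b)^2/(1-e^{-\epsilon})$.

**Part (a).** Constants may now depend on $(\mathcal N,\sigma,\lambda,T,\delta_0)$. Assume $\eta\lambda\le1/2$ and put $\mu=1-\eta\lambda$. Take $\sigma_0=\sigma e^{-2\lambda T}$, so that $\mathbb E\bar V(\mu^k\theta)\le6$ for $k\le K$. Let

$$\mathcal G=\Big\{\theta:\ \eta\sum_{k<K}\bar V(\mu^k\theta)\le6T/\delta_0\Big\},$$

and define $\chi$ from $\mathcal G$ as before. Again $\mathbb E(1-\chi)\le\delta_0$.

If $\chi(\theta)>0$, choose $\theta^*\in\mathcal G$ within distance 1 of $\theta$. Put $u_k=\Phi_k^t(\theta)-\mu^k\theta^*$ and $V_k=\bar V(\mu^k\theta^*)$. The gradient bound in (3) gives

$$\|u_{k+1}\|\le\|u_k\|+C\eta\,(V_k+\|u_k\|).$$

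Gronwall's inequality yields $\|u_k\|\le C$. By (8), we may take $H_k=C(1+\ln V_k)$ and $Y_k=CV_k$, so $\bar H$ and $\bar Y$ are bounded by constants. Finally, $V_k\le6T/(\delta_0\eta)$, so $\eta H_k\le1/2$ once $\eta$ is below a constant. Lemma 4 proves (a). ∎

## C Proofs for the Examples

We analyze gradient flow and then pass to small steps. Suppose a compact set of initial values has probability at least $1-\vartheta$, and its images at time $T$ under the two flows are disjoint. The images are then at positive distance. Euler's scheme converges uniformly on compact sets, so they remain disjoint for all small $\eta$ with $K=\lfloor T/\eta\rfloor$. Hence

$$\mathcal S_\epsilon\ge1-(1+e^\epsilon)\vartheta.$$

We fix $\vartheta>0$ so that the right side exceeds $\delta$. Such a set then shows that $T^*(n)\le T$.

### C.1 Proof of Proposition 1

Take $n$ examples with the given input. Label the $n-1$ retained examples $c$, and label the deleted example $c+s$. Both labels lie in $[-1,1]$.

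The sum $\psi=\sum_ja_j$ evolves autonomously, under both the flow and its discretization. Let $\zeta=0$ for $R$ and $\zeta=1/n$ for $D$. For $\lambda=0$, in the rescaled time $\tau=ks^2t$, the variable $y=\sin\psi$ satisfies

$$y'=-(y-\zeta)(1-y^2).$$

The density of $\psi(0)$ modulo $2\pi$ is bounded uniformly in $k$. So there is $c_1>0$, depending only on $(\sigma,\vartheta)$, such that $|y(0)|\le1-c_1$ with probability at least $1-\vartheta/2$.

From such a start, $y$ moves monotonically toward $\zeta$. It reaches $[-0.7,0.7]$ by some time $\tau_1(c_1)$, and afterwards $|y-\zeta|\le2e^{-(\tau-\tau_1)/2}$. At time $\tau_1+2\ln(6n)$ we have $|y-\zeta|\le1/(3n)$, so the two images are disjoint.

For $\lambda>0$, also require $|\psi(0)|\le k^{2/3}$, which holds with probability tending to one. The equation for $y$ gains the term $-\lambda\psi\cos\psi/(ks^2)$. On the fixed interval of rescaled time, this term tends to zero uniformly as $k\to\infty$. By Gronwall's inequality, the images remain disjoint for large $k$. ∎

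### C.2 Realizing the Collective Phase

Write $\mathcal N^*(Z)=cI+s_0P$, where $s_0>0$ and $P$ has eigenvalues $\pm1$. The last fixed unitary can map any nontrivial Pauli string to $P$ on the output qubit. We measure $Z$ on each trainable qubit, so the $R_z$ angles have no effect.

Let $|\pm_y\rangle$ be the eigenvectors of $Y$. We use $R_y(a)^\dagger ZR_y(a)=\cos a\,Z-\sin a\,X$, together with

$$\langle+_y|(\cos a\,Z-\kappa\sin a\,X)|-_y\rangle=\cos a+\mathrm i\kappa\sin a. \tag{10}$$

The two diagonal entries of this operator in the basis $|\pm_y\rangle$ vanish.

**Any channel.** One qubit and one layer give $f=c+s_0\sin a$.

In the remaining cases, the first layer prepares a GHZ state in the basis $|\pm_y\rangle$, with a suitable relative phase. The second layer has $k$ sites, and we measure their parity.

**Readout placement or a unitary channel.** A unitary channel can be absorbed into the fixed unitaries. Equation (10) with $\kappa=1$ gives $f=c+s_0\sin\sum_ja_j$ for every $k$.

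**Depolarization.** The same circuit gives $f=(1-q)^{k+1}\sin\sum_ja_j$.

**Amplitude damping.** Add one untrained qubit to the GHZ state, and include its $X$ value in the parity. Using ancillas, let the first layer also dephase each GHZ qubit, multiplying $X$ and $Y$ by $\sqrt{1-q}$. Pulled back to the GHZ state, the observable at a site becomes

$$(1-q)(\cos a\,Z-\sin a\,X)+q\cos a\,I.$$

The observable on the extra qubit becomes $(1-q)X$, which removes both diagonal GHZ terms. Hence $f=q+(1-q)^{k+2}\sin\sum_ja_j$.

In the last two cases, take $k=\lfloor1/q\rfloor$. For $q\le1/2$, the quantity $ks^2$ is then at least an absolute constant times $1/q$.

### C.3 Proof of Proposition 2

We first treat phase damping, which multiplies $X$ and $Y$ by some $\kappa\in(0,1)$. Put $k=\lceil\sqrt{\ln n}\,\rceil$, and take $n$ large. All angles are considered modulo $2\pi$.

**Circuit.** There are $k$ sensor qubits, $k$ switch qubits, an output qubit, and a qubit that holds the input $x\in\{0,1\}$. All but the last start in $|0\rangle$. The first layer has no sites. If $x=1$, it prepares the sensors in the state $(|+_y\rangle^{\otimes k}-\mathrm i|-_y\rangle^{\otimes k})/\sqrt2$.

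In the second layer, the sensors and switches are sites. Call their $R_y$ angles $\varphi_j$ and $\xi_j$. The final unitary rotates the output qubit, conditional on the computational basis state of the other qubits. Phase damping preserves computational basis states. So the output can be made the mean of any $[-1,1]$-valued function of $x$ and the $2k$ bits. The $R_z$ angles have no effect.

For $y\in\mathbb R^k$, let $N$ be a sum of independent Bernoulli variables with means $\sin^2(y_j/2)$. Put $w(y)=\mathbb EN$ and $m(y)=\mathbb E\sqrt{N/k}$. For $x=0$ we read out the square roots of the two normalized Hamming weights. For $x=1$ we read out the parity of all $2k$ bits. By (10), we obtain

$$f_0=\frac{m(\varphi)+\beta m(\xi)}2,\qquad f_1=G(\xi)S(\varphi),$$

$$G(\xi)=\prod_j\cos\xi_j,\qquad S(\varphi)=\mathrm{Im}\prod_j(\cos\varphi_j+\mathrm i\kappa\sin\varphi_j).$$

The constant $\beta\in(0,1]$ is chosen in Step 2.

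**Data.** Let $D$ contain $n$ copies of $(0,-1)$, $n-1$ copies of $(1,0)$, and one copy of $(1,1)$. Delete $(1,1)$ and one copy of $(0,-1)$, so that $\alpha=1/n$. After rescaling time by a factor of two, the flows are

$$\dot\theta=-(f_0+1)\nabla f_0-(f_1-\zeta)\nabla f_1, \tag{11}$$

with $\zeta=0$ for $R$ and $\zeta=1/n$ for $D$. We call the last term the *probe force*.

**The calibrating force.** Let $N_j$ be $N$ without its $j$-th summand. Then $\partial_jm=\frac12d_j\sin y_j$, where $d_j=k^{-1/2}\,\mathbb E(\sqrt{N_j+1}-\sqrt{N_j})$. We have

$$\frac1{2\sqrt{k(1+w)}}\le d_j\le\frac1{\sqrt{k(w-1)}}, \tag{12}$$

where the upper bound requires $w>1$. Both bounds follow from Jensen's inequality. For the upper bound, also use $\mathbb E(N_j+1)^{-1}=\int_0^1\mathbb Es^{N_j}ds\le1/\mathbb EN_j$.

**Initial set.** The initial angles are independent and identically distributed, with a bounded positive density on the circle. By the law of large numbers, there are constants $A,c_1>0$ for which the following compact set $\mathcal K$ has probability tending to one:

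- Both $\sum_j|\tan(\varphi_j/2)|^{1/2}$ and $\sum_j|\tan(\xi_j/2)|^{1/2}$ are at most $Ak$.
- At least $c_1k$ indices have $\sin^2(\xi_j/2)\in[1/3,2/3]$.

Steps 1–3 apply to either flow, started anywhere in $\mathcal K$.

**Step 1: Calibration takes linear time.** Let $(y,\beta')$ be $(\varphi,1)$ or $(\xi,\beta)$. Consider an initial time interval on which the probe force on each $y_j$ is at most $6k^{-6}$. Define $v_j=|\tan(y_j/2)|$ and

$$\tau(t)=\int_0^t\frac{\beta'\,dt'}{16\sqrt{k(1+w(y))}}.$$

When $k^{-4}\le v_j\le k^3$, we have $|\sin y_j|\ge k^{-4}$. Then (11) and (12) give, for large $k$,

$$\frac d{dt}\ln v_j=\frac{\dot y_j}{\sin y_j}\le-2\dot\tau+6k^{-2}\le-\dot\tau.$$

Initially $v_j\le A^2k^2<k^3$. Therefore $v_j(t)\le\max\{k^{-4},v_j(0)e^{-\tau}\}$, and

$$w(y)\le\sum_jv_j^{1/2}\le1+Ake^{-\tau/2}.$$

The time needed to reach $\tau=7\ln k$ is thus at most

$$\frac{16}{\beta'}\int_0^{7\ln k}\sqrt{k(2+Ake^{-\tau/2})}\,d\tau\le\frac{A'k}{\beta'},\qquad A'=65\sqrt A.$$

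From then on, and as long as the bound on the probe force holds, every $v_j\le k^{-4}$. In particular, $\|y\|\le\varrho:=2k^{-7/2}$.

**Step 2: The probe stays off until the sensors are calibrated.** Put $t_1=A'k$ and $\beta=\min\{1,\sqrt{c_1}/(20A')\}$. Consider the switch coordinates in the second condition defining $\mathcal K$. While they satisfy $\sin^2(\xi_j/2)\in[1/4,3/4]$, each has $|\cos\xi_j|\le1/2$. Every component of the probe force is then at most $4\cdot2^{-c_1k}\le6k^{-6}$.

During this period $w(\xi)\ge c_1k/4$. By (12), each switch angle moves at speed at most $2\beta/(\sqrt{c_1}\,k)+6k^{-6}$. It therefore moves by less than $1/6$ before time $t_1$, and $\sin^2(\xi_j/2)$ changes by less than $1/12$. The period thus lasts at least until $t_1$. Step 1 gives $\|\varphi(t_1)\|\le\varrho$.

**Step 3: The sensors stay calibrated.** Put $r=f_1-\zeta$. Since $S(0)=0$ and $\|\nabla^2S\|_{\rm op}\le k$, Taylor's theorem gives

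$$G\,\varphi\cdot\nabla S=r+\zeta+e,\qquad |e|\le k\|\varphi\|^2/2.$$

On the sphere $\|\varphi\|=\varrho$, (11) and (12) yield

$$\frac12\frac d{dt}\|\varphi\|^2\le-\frac{\varrho^2}{24\sqrt k}-r(r+\zeta+e)\le-\frac{k^{-15/2}}6+\frac{(1/n+2k^{-6})^2}4<0.$$

So $\|\varphi\|\le\varrho$ for all $t\ge t_1$. It follows that $|S|\le\sqrt k\,\varrho=2k^{-3}$, and the probe force on each $\xi_j$ is at most $|r||S|\le6k^{-6}$. Together with Step 2, this lets us apply Step 1 to $\xi$ at all times. From time $t_2=A'k/\beta$ on, both flows lie in the convex set

$$\Omega=\{\|\varphi\|\le\varrho,\ \|\xi\|\le\varrho\}.$$

**Step 4: The two flows separate.** Let $\omega=\nabla f_1(0)$, so that $\Gamma:=\|\omega\|^2=\kappa^2k$. At the origin, $f_0=f_1=0$ and $\nabla f_0=0$. The Hessian of $f_0$ there is diagonal, because $f_0$ is even in each coordinate.

The retained objective is $\frac12(f_0+1)^2+\frac12f_1^2$, and its third partial derivatives are $O(1)$. Its Hessian therefore varies by $O(k^{3/2}\varrho)=o(1)$ over $\Omega$, and equals $\omega\omega^\top+O(1)$ in operator norm. Similarly, $\|\omega\|\,\|\nabla f_1-\omega\|=o(1)$ on $\Omega$.

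Take a $D$-trajectory and an $R$-trajectory from any two points of $\mathcal K$. Suppose they meet at time $t_3=t_2+3(\ln n)/\Gamma$. Their difference $d=\theta^D-\theta^R$ satisfies

$$\dot d=-\mathsf H_t\,d+\nabla f_1(\theta^D)/n$$

on $[t_2,t_3]$, where $\mathsf H_t$ is the retained Hessian averaged along the segment between them.

Put $\hat\omega=\omega/\|\omega\|$ and $u=\hat\omega-n\|\omega\|d$. Run time backward from $t_3$. Then $u$ starts at $\hat\omega$ and satisfies

$$u'=\omega\omega^\top u+e',\qquad \|e'\|\le C(\|u\|+1).$$

Let $u_\parallel=u\cdot\hat\omega$ and $z=u_\parallel-\|u-u_\parallel\hat\omega\|$, so that $z$ starts at 1. While $z\ge1$, we have $\|u\|+1\le2u_\parallel$. The right derivative of $z$ then obeys

$$z'\ge\Gamma u_\parallel-2\|e'\|\ge(\Gamma-4C)u_\parallel\ge\Gamma z/2.$$

Hence $\|u\|\ge n^{3/2}$ at time $t_2$. But both trajectories lie in $\Omega$ at that time, so $\|u\|\le1+n$. This is a contradiction. The images of $\mathcal K$ are therefore disjoint at time $t_3=O(k+(\ln n)/k)=O(\sqrt{\ln n})$.

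**Bit flip.** A bit flip of probability $p_0\in(0,1/2)$ is phase damping with $\kappa=1-2p_0$, conjugated by $R_y(\pi/2)$. The rotation before the noise is absorbed into the preceding fixed unitary. On untrained qubits, the rotation after the noise is undone by the next fixed unitary. At sites, it shifts the angle by $\pi/2$, which preserves the properties of the initial law used above. The final noise multiplies the outputs by $\kappa$. If we multiply the labels by $\kappa$ as well, we recover (11) with time rescaled by $\kappa^2$. ∎

### C.4 Proof of Corollary 1

Take $\delta_0=\delta/2$. For a non-unitary interleaved channel, Theorem 1(a) shows that each fixed $T$ is certified for large $n$, so $T^*(n)\to\infty$. For readout placement or a unitary channel, Appendix C.2 and Proposition 1 give $T^*(n)=0$ on letting $k\to\infty$.

Now let $\lambda=0$. In Theorem 1(b), take $T=c\sqrt{\ln n}$ with $c=c(\mathcal N,\sigma)$ small. The exponential factor is then at most $\sqrt n$ for large $n$, so $T^*(n)=\Omega(\sqrt{\log n})$.

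If $g<\infty$, Theorem 1(c) certifies $T=(\ln n)/(2\Lambda)$ for large $n$. For depolarization and amplitude damping, $\Lambda\le4C_\sigma/q$. These are the lower bounds in Table 1. The upper bounds follow from Proposition 1 with the circuits of Appendix C.2, and from Proposition 2. ∎
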